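# NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE IN DISTRIBUTION OF THE ISOTONIZED MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leurgans (1979) proved that a local and a global condition together suffice for the slope of a greatest convex minorant to have a limit law of Chernoff's type. We obtain necessary and sufficient conditions in the principal case of that theorem, the isotonized mean. The design is equally spaced, the errors are independent and identically distributed, and the nondecreasing regression function grows like a power at the interior point of interest. For triangular arrays which obey the weak law of large numbers, and normalizations whose window is unbounded but contains a vanishing fraction of the sample, we give exact criteria for tightness and for the Chernoff-type limit. For a fixed nondegenerate error distribution with finite mean, we prove that some affine normalization of the estimator has a nondegenerate limit if and only if the errors lie in the domain of attraction of a stable law. All such limits are identified, and the classical rate is attained if and only if the variance is finite.

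AMS Subject Classifications: 60F05, 60E07, 62E20, 62G20.

Key Words: Isotonic estimation, domain of attraction, Lévy process, regular variation.

## SIGNIFICANCE AND EXPLANATION

For the average of independent, identically distributed measurements, it is known exactly which error distributions lead to a normal limit, which lead to another limit, and which lead to none. The least squares estimate of an increasing function is also an average, but it is taken over a window which the data select. Its limit theory has consisted of sufficient conditions on the errors.

This paper supplies the converses, for equally spaced measurements and a function which grows like a power at the point studied. The results also say how frequent and how large gross errors can be before the usual approximation fails. It can fail even when the usual window is almost certain to contain no gross error.

## 1. Introduction

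Write $\operatorname{slogcom}(s)\{Z\}$ for the left-hand slope at $s$ of the greatest convex minorant of a function $Z$. Theorem 2.1 of Leurgans (1979; see also 1982), which builds on Prakasa Rao (1969) and Brunk (1970), concerns estimators $\mu_n(s)=\operatorname{slogcom}(s)\{Z_n\}$. Under a hitting time condition and a condition of local convergence to a Wiener process $W$ with drift, it states that

$$
\frac{n^{(1-p)/2}(\mu_n(s)-\mu(s))}{\sigma^{1-p}\rho^{p}}\xrightarrow{d}X^{(p)}=\operatorname{slogcom}(0)\{W(t)+|t|^{(1+p)/2p}\}. \tag{1}
$$

Later theorems allow other rates, drifts and limit processes (Anevski and Hössjer 2006; Westling and Carone 2020; Mallick, Sarkar and Kuchibhotla 2023). These too give sufficient conditions, and their applications to regression assume finite variance.

We take $Z_n$ to be a cumulative sum process with independent, identically distributed errors, and ask exactly when (1) holds and exactly when any limit theorem holds. The main difficulty is necessity. The slope is a nonlinear function of all the observations, so its law cannot be factored as the characteristic function of a sum can. We show instead that its far tails are produced, to first order, by a single large error. This gives an integral equation from which the tails of the errors can be recovered.

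Section 2 states the two theorems and Section 3 applies them. They are proved in Sections 4 and 5. Section 6 discusses related work.

## 2. The General Theorems

We observe $X_{ni}=\mu(i/n)+\xi_{ni}$, $1\le i\le n$, where $\xi_{n1},\dots,\xi_{nn}$ are independent with common distribution $F_n$. The function $\mu$ is nondecreasing on $[0,1]$. For a fixed $s\in(0,1)$ and some $\beta,\rho>0$,

$$
\mu(s+u)-\mu(s)=\rho(\beta+1)\operatorname{sgn}(u)|u|^\beta(1+o(1)),\qquad u\to0. \tag{2}
$$

Dividing the data by $\rho$, we take $\rho=1$ throughout. Put

$$\gamma=\beta+1,\qquad \theta=1/\gamma,\qquad p=1/(2\beta+1),$$

so that $\gamma=(1+p)/2p$. Let $Z_n$ interpolate the points $(j/n,\sum_{i\le j}X_{ni}/n)$ linearly. Then $\mu_n(s)=\operatorname{slogcom}(s)\{Z_n\}$ is the isotonized mean.

Let $\zeta_n$ be $\xi_{n1}$ minus one of its medians. Our only standing assumption on $F_n$ is the classical condition for the weak law of large numbers,

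$$
nE\min(\zeta_n^2/n^2,1)\to0. \tag{3}
$$

It holds whenever $F_n$ is a fixed distribution with finite mean.

To each $b>0$ attach the numbers

$$
m=n^{1-\theta}b^\theta,\qquad a=b/m=(m/n)^\beta,\qquad T=n/m. \tag{4}
$$

A window of $m$ observations accumulates drift $b$ and corresponds to slopes of size $a$. For given $n$, any one of $a,b,m$ determines the others. A sequence of scales is *admissible* if $m_n\to\infty$ and $T_n\to\infty$, that is, if $a_n\to0$ and $n^\beta a_n\to\infty$. Given centering constants $d_n$, put

$$
\Delta_n=\frac{\mu_n(s)-\mu(s)-d_n}{a_n},\qquad S_n=\frac1{b_n}\sum_{i\le m_n}(\xi_{ni}-d_n).
$$

An error of size $by$ can compete with the drift from as far as $m|y|^\theta$ observations away, and there are $mT$ observations in all. This suggests the quantity

$$
\Lambda_n(b)=mE\min\Big\{\frac{\zeta_n^2}{b^2},\Big|\frac{\zeta_n}{b}\Big|^\theta,T\Big\}
=nE\min\Big\{\frac{b^{\theta-2}\zeta_n^2}{n^\theta},\Big|\frac{\zeta_n}{n}\Big|^\theta,1\Big\}. \tag{5}
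$$

It is continuous in $b$, tends to zero as $b\to\infty$, and satisfies

$$
u^{\theta-2}\Lambda_n(b)\le\Lambda_n(ub)\le\Lambda_n(b),\qquad u\ge1. \tag{6}
$$

By (3), $\Lambda_n(\delta n)\to0$ for every $\delta>0$.

**Condition 1** (Distant Observations). $\displaystyle\lim_{u\to\infty}\limsup_{n\to\infty}\Lambda_n(ub_n)=0$.

**Condition 2** (Local Sums). $S_n\xrightarrow{d}L(1)$, where $L$ is a Lévy process.

We extend $L$ to the whole line with stationary independent increments and $L(0)=0$, and write

$$X_L=\operatorname{slogcom}(0)\{L(t)+|t|^\gamma\}.$$

Thus $X_W=X^{(p)}$.

**Theorem 2.1.** *Assume (2) and (3), and let the scales be admissible.*

*(a) There are constants $d_n$ for which $\Delta_n$ is tight if and only if Condition 1 holds.*

*(b) Under Conditions 1 and 2, $X_L$ is well defined and $\Delta_n\xrightarrow{d}X_L$.*

*(c) If $\Delta_n$ converges in distribution, then Condition 1 holds and $S_n$ is tight. The limit is the law of $X_L$ for every subsequential limit $L(1)$ of $S_n$.*

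*(d) $\Delta_n\xrightarrow{d}X^{(p)}$ if and only if $S_n\xrightarrow{d}N(0,1)$ and*

$$
nE\big[\min(|\zeta_n|/n,1)^\theta;\ |\zeta_n|>b_n\big]\to0. \tag{7}
$$

The normalization in (1) corresponds to $d_n=0$, $m_n=\sigma^{2p}n^{1-p}$ and $b_n=\sigma m_n^{1/2}$. In this model, therefore, part (d) shows that Leurgans's local condition is necessary for (1), and that (7) is the exact replacement for her hitting time condition.

In the second theorem the error distribution is fixed and the normalization is unrestricted. Let

$$
I(x)=\sup_{t\ge0}(xt-t^\gamma)=\beta(x/\gamma)^{\gamma/\beta},\qquad h(t)=I(1)+t+t^\gamma,\qquad A_\alpha=\int_0^\infty h(t)^{-\alpha}dt .
$$

**Theorem 2.2.** *Assume (2), and let $F_n=F$ be nondegenerate with finite mean. The following are equivalent.*

*(i) For some $a_n>0$ and $d_n$, $\Delta_n$ has a nondegenerate limit law.*

*(ii) $F$ is in the domain of attraction of a stable law, necessarily of index $\alpha\in[1,2]$.*

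*In that case suppose that $\sum_{i\le m}(\xi_i-d(m))/B(m)\xrightarrow{d}L(1)$, where the $\xi_i$ are independent with law $F$ and $L(1)$ is nondegenerate. If the integers $m_n$ satisfy $m_n^\gamma/B(m_n)\sim n^\beta$, then $a_n=(m_n/n)^\beta$ and $d_n=d(m_n)$ give $\Delta_n\xrightarrow{d}X_L$. Every limit in (i) is a change of location and scale of $X_L$.*

*If $\alpha<2$ and the Lévy measure of $L$ has upper and lower tails $c_\pm y^{-\alpha}$, then*

$$
\lim_{x\to\infty}x^{(\alpha\gamma-1)/\beta}P(\pm X_L>x)=c_\pm A_\alpha. \tag{8}
$$

## 3. Applications of the Theorems

We assume (2) throughout. In the first three examples $F$ is fixed, nondegenerate and of mean zero. For any fixed $F$ with finite mean, write $\zeta=\zeta_n$ and

$$V(b)=E\min(b^{\theta-2}\zeta^2,|\zeta|^\theta).$$

The last entry of the minimum in (5) matters only when $|\zeta|>n$. Hence, uniformly in $b$,

$$
0\le n^{1-\theta}V(b)-\Lambda_n(b)\le E[|\zeta|;|\zeta|>n]\to0. \tag{9}
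$$

### Example 1: The classical rate

**Corollary 1.** *The sequence $n^{(1-p)/2}(\mu_n(s)-\mu(s)-d_n)$ is tight for some $d_n$ if and only if $F$ has finite variance. Relation (1) holds if and only if the variance is $\sigma^2$.*

*Proof.* For $a_n=n^{-(1-p)/2}$ we have $b_n^{2-\theta}=n^{1-\theta}$. By (9) and monotone convergence, $\Lambda_n(ub_n)\to u^{\theta-2}E\zeta^2$. So Condition 1 is equivalent to finite variance, and Theorem 2.1(a) gives the first claim. The second follows from parts (b) and (d) and the central limit theorem. □

### Example 2: The classical limit at other rates

**Corollary 2.** *Some affine normalization of $\mu_n(s)$ converges to $X^{(p)}$ if and only if $F$ is in the domain of attraction of the normal law.*

*Proof.* Apply Theorem 2.2. An index $\alpha<2$ gives a power tail by (8), whereas the tails of $X^{(p)}$ decay faster than any power (Step 1 of Section 4). □

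For instance, let $\mu'(s)=2$, and let the errors be symmetric with $P(|\xi|>x)=x^{-2}$ for $x\ge1$. Then $B(m)^2=m\log m$, and

$$\Big(\frac{3n}{2\log n}\Big)^{1/3}(\mu_n(s)-\mu(s))\xrightarrow{d}X^{(1/3)}.$$

### Example 3: Power tails

Suppose $x^\alpha P(\pm\xi>x)\to c_\pm$, with $1<\alpha<2$ and $c_++c_->0$. Taking $B(m)=m^{1/\alpha}$ and $d(m)=0$ gives

$$n^{\beta(\alpha-1)/(\alpha\gamma-1)}(\mu_n(s)-\mu(s))\xrightarrow{d}X_L .$$

The index $\alpha=1$ also occurs in Theorem 2.2, for errors with tails $c_\pm/(x\log^2x)$. By (8), different values of $\alpha$ or of the ratio $c_+:c_-$ give different types. The possible limit types are thus $X^{(p)}$ and one two-parameter family.

### Example 4: Wild observations

Let $\xi_{ni}$ be standard normal with probability $1-\varepsilon_n$, and equal to each of $\pm J_n$ with probability $\varepsilon_n/2$. Assume that $\varepsilon_n\to0$, $J_n/n^{(1-p)/2}\to\infty$, $J_n\le n$ and $\varepsilon_nJ_n^2/n\to0$. Then (3) holds.

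**Corollary 3.** *In this model, (1) holds with $\sigma=1$ if and only if $\varepsilon_nn^{1-\theta}J_n^\theta\to0$.*

*Proof.* This quantity is the left side of (7) up to $o(1)$. It equals $m_n\varepsilon_n(J_n/b_n)^\theta$. If it tends to zero, then $m_n\varepsilon_n\to0$, and so $S_n\xrightarrow{d}N(0,1)$. Apply Theorem 2.1(d). □

With $\beta=1$, $J_n=n^{1/2}$ and $\varepsilon_n=n^{-3/4}$, the local sums are asymptotically standard normal but (1) fails. So (7) cannot be omitted.

## 4. Proof of Theorem 2.1

Subtracting the median from the errors and from $d_n$ changes neither $\Delta_n$ nor $S_n$. We therefore assume that the errors have median zero. Every argument below is valid along subsequences. The constants $c,C>0$ depend only on $\mu$ and $s$ unless stated otherwise.

We use two classical facts about variables $y_{ni}$ which are independent and identically distributed within rows and have median zero, where $m_n\to\infty$ (Kallenberg 2002, Chapters 15 and 16).

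**(F1)** If $\sum_{i\le m_n}y_{ni}$, suitably centered, is tight, then $m_nE\min(y_{n1}^2,1)$ is bounded. If the centered sum tends to zero in probability, then $m_nE\min(y_{n1}^2,1)\to0$.

**(F2)** If $\sum_{i\le m_n}(y_{ni}-e_n)$ converges in distribution, the limit is $L(1)$ for a Lévy process $L$. The measures $m_nP(y_{n1}\in\cdot)$ converge vaguely off the origin to its Lévy measure, and the partial sum processes converge to $L$ in the Skorokhod topology.

Fix a scale $b$. Put $k=\lceil ns\rceil$ and $\mathcal G=\{j/m:-k\le j\le n-k\}$. Label the observations, in their natural order, by the $n$ nonzero points $v$ of $\mathcal G$. Let $y_v$ be the corresponding error divided by $b$, and let $y$ denote a generic $y_v$. Put $e=E[\xi_{n1};|\xi_{n1}|\le b]$ and

$$
N(t)=\sum_{0<v\le t}(y_v-e/b)\quad(t\ge0),\qquad N(t)=-\sum_{t\le v<0}(y_v-e/b)\quad(t<0).
$$

Define $D(t)$ by the same sums with the terms $(\mu(i/n)-\mu(s))/b$, and let $Y_n=N+D$ on $\mathcal G$. Then

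$$M:=(\mu_n(s)-\mu(s)-e)/a=\operatorname{slogcom}(0)\{Y_n\}.$$

The usual switching relation reads

$$
M>x\iff\min_{t<0}(Y_n(t)-xt)<\min_{t\ge0}(Y_n(t)-xt). \tag{10}
$$

Write $w(t)=(1+|t|)^\gamma$, $\psi(y)=\min(y^2,|y|^\theta,T)$ and $\Lambda=\Lambda_n(b)=mE\psi(y)$.

By (2) and monotonicity, $|\mu(s+u)-\mu(s)|/|u|^\beta$ is bounded above and away from zero on its whole domain. Summing, we find that for admissible scales and any $\eta>0$ there is a $\delta>0$ such that, for large $n$,

$$
cw(t)\le1+D(t)\le Cw(t)\ \ (t\in\mathcal G),\qquad \big|D(t)-|t|^\gamma\big|\le\eta w(t)\ \ (|t|\le\delta T). \tag{11}
$$

Also $D\ge-o(1)$, and $D$ is nondecreasing in $|t|$ on the positive and on the negative grid points.

**Step 1. The limit variable.**

**Lemma 1.** *Let the Lévy measure $\nu$ of $L$ satisfy $\int_{|y|>1}|y|^\theta d\nu<\infty$, and put $Y(t)=L(t)+|t|^\gamma$. Almost surely, the concave function $K(x)=\inf_t(Y(t)-xt)$ is finite and has $X_L$ as its unique maximizer. The variable $X_L$ is nondegenerate unless $L$ is deterministic. It has the law of $X^{(p)}$ only if $L$ is a standard Wiener process.*

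*Proof.* The hypothesis gives $E\sup_{0\le t\le1}|L(t)|^\theta<\infty$ (Sato 1999, Section 25). Since $\theta<1$, the Marcinkiewicz–Zygmund strong law gives $L(t)=o(|t|^\gamma)$ almost surely as $|t|\to\infty$. So $K$ is finite, and by convex duality its maximizers are the subgradients at $0$ of the minorant of $Y$.

Almost surely $Y$ is continuous at $0$. If the minorant has a corner there, it touches $Y$ there. Then $0$ is a strict local minimum of $L(t)-rt$ for some rational $r$. A function has only countably many strict local minima, and the probability that a given $t$ is one does not depend on $t$. By Fubini's theorem this probability is zero. This proves uniqueness.

Let $K^-(x)$ and $K^+(x)$ be the infima of $Y(t)-xt$ over $t\le0$ and over $t\ge0$. The first is nondecreasing in $x$ and the second nonincreasing. Hence $K^-(x)<K^+(x)$ implies $X_L\ge x$, and $K^-(x)>K^+(x)$ implies $X_L\le x$.

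Suppose $\nu[\delta,\infty)>0$ for some $\delta>0$. Let $J$ count the jumps of size at least $\delta$ in $(-1,0)$, and let $\tilde L$ be $L$ with these jumps removed. Then $J$ is Poisson and independent of $\tilde L$. For some $Q$, with probability at least $1/2$ we have $|\tilde L(t)|\le Q+|t|^\gamma/2$ for all $t$. On this event, for $x>0$,

$$K^+(x)\ge-Q-Cx^{\gamma/\beta},\qquad K^-(x)\le Q+2+x-\delta J.$$

The Poisson probabilities now give, for large $x$,

$$P(X_L\ge x)\ge\exp(-C_Lx^{1+1/\beta}\log x).$$

Negative jumps give the same bound for the lower tail, because $X_{-L}\overset d=-X_L$.

Now let $L=W$. Adding a steep ramp on $[-1,0]$ preserves null sets, by the Cameron–Martin theorem. The same comparison therefore shows that $X_W$ is unbounded, and hence nondegenerate. On the other hand, with $t_x=(x/\gamma)^{1/\beta}$,

$$
P(X_W>x)\le P\Big(\inf_{t\le0}(W(t)+x|t|)\le-\tfrac12I(x)\Big)+P\big(W(t_x)\ge\tfrac12I(x)\big)\le2\exp(-cx^{2+1/\beta}).
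$$

So if $\nu\ne0$, then $X_L$ is nondegenerate and does not have the law of $X_W$. If $\nu=0$, then $L(t)=\sigma W(t)+\ell t$, and scaling gives $X_L\overset d=\ell+\sigma^{1-p}X_W$. The remaining claims follow. □

**Step 2. Truncation.** Let $m,T\ge1$. The number of $v$ with $w(v)<z$ is zero for $z\le1$, and at most $2m\min(z^\theta,T)$ otherwise. Therefore

$$
\sum_vP(|y_v|>\tau w(v))\le2\tau^{-2}\Lambda,\qquad0<\tau\le1. \tag{12}
$$

**Lemma 2.** *Let $0<\eta\le1/2$ and $\Lambda\le\eta^{14}$. Call $v$ large if $|y_v|>\eta^3w(v)$. Let $N'$ be $N$ with $y_v$ replaced by $0$ at each large $v$. With probability at least $1-C\eta^2\Lambda$, at most one $v$ is large and $|N'|\le\eta w$ on $\mathcal G$.*

*Proof.* Put $\tau=\eta^3$ and $y_v'=y_v1\{|y_v|\le\tau w(v)\}$. By (12), two or more points are large with probability at most $4\eta^{-12}\Lambda^2\le4\eta^2\Lambda$.

The sum $N'(t)$ has $m|t|$ terms, so

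$$|EN'(t)|\le|t|\,mE[|y|;\tau<|y|\le w(t)].$$

For $\tau<|y|\le1$ we have $|y|\le\psi(y)/\tau$. For $1<|y|\le w(t)$ we have $|y|^\theta\le1+|t|\le2T$, and so $|y|\le2(1+|t|)^\beta\psi(y)$. Hence $|EN'(t)|\le2\Lambda w(t)/\tau\le\eta w(t)/2$.

Next, $\sum_{v:w(v)\ge z}w(v)^{-2}\le Cm\max(z,1)^{\theta-2}$, and there are only $mT$ points $v$. Consequently

$$\sum_v\frac{Ey_v'^2}{w(v)^2}\le E\sum_{v:\,w(v)\ge|y|}\frac{y^2}{w(v)^2}\le C\Lambda .$$

On either side of $0$, let $U_j$ be the partial sums of $(y_v'-Ey_v')/w(v)$, taken outward. The summands are bounded by $2\tau$, so $EU_j^4\le C(\Lambda^2+\tau^2\Lambda)$. Doob's inequality gives

$$P(\max_j|U_j|>\eta/4)\le C\eta^{-4}(\Lambda^2+\tau^2\Lambda)\le C\eta^2\Lambda .$$

Finally, summation by parts gives $|N'(t)-EN'(t)|\le2w(t)\max_j|U_j|$. □

**Step 3. The effect of one large error.** For $x>0$ put $h_n(v)=I(x)+x|v|+D(v)$ and

$$P_n^+(r)=\sum_{v<0}P(y_v>rh_n(v)),\qquad P_n^-(r)=\sum_{v>0}P(-y_v>rh_n(v)).$$

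**Lemma 3.** *Fix $0<x_0\le x_1$. There are constants $C$ and $\eta_0>0$, depending also on $x_0,x_1$, with the following property. If $\eta\le\eta_0$ and the scales are admissible with $\Lambda\le\eta^{14}$, then for large $n$ and all $x\in[x_0,x_1]$,*

$$
P_n^\pm(1+C\eta)-C\eta\Lambda\le P(\pm M>x)\le P_n^\pm(1-C\eta)+C\eta\Lambda. \tag{13}
$$

*Proof.* We treat the upper tail. For the lower tail, exchange left and right and reverse the signs.

Work on the event of Lemma 2, and put $Y'=N'+D$. By (11), $|Y'-D|\le C\eta(1+D)$ and $cw\le h_n\le Cw$. For small $\eta$, the minimum of $Y'(t)-xt$ over $t\ge0$ is attained in a fixed bounded interval, on which $Y'(t)=t^\gamma+O(\eta)$. This minimum is therefore $-I(x)+O(\eta)$. The minimum over $t<0$ is at least $-C\eta$. Using the monotonicity of $D$, we get, uniformly in $v<0$,

$$
\min_{t\le v}(Y'(t)-xt)-\min_{t\ge0}(Y'(t)-xt)=h_n(v)(1+O(\eta)). \tag{14}
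$$

Now apply (10). If no point is large, then $M\le x$. The same is true if the large point has $y_v<0$, since such an error can only raise the left minimum or lower the right one.

Suppose the large point has $v>0$ and $y_v>0$. The right minimum is at most $-I(x)+C\eta+y_v$, so $M>x$ requires $y_v>I(x)/2$. That minimum is also at most $Y'(t)-xt$ for each grid point $t\in[0,v)$. On a fixed interval to the right of $0$ we have $Y'(t)-xt\le C\eta-xt/2$. So $M>x$ also requires $v\le C'\eta$. The probability that some $v$ meets both requirements is at most $C'\eta\,mP(y>I(x)/2)\le C\eta\Lambda$.

Finally, suppose the large point has $v<0$ and $y_v>0$. Then $M>x$ exactly when $y_v$ exceeds the left side of (14). This proves the upper bound.

For the lower bound, consider the independent events $\{y_v>(1+C\eta)h_n(v)\}$, $v<0$. Each makes $v$ large, and so implies $M>x$ on the event of Lemma 2. By Bonferroni's inequality and (12), their union has probability at least $P_n^+(1+C\eta)-4\eta^2\Lambda$. □

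Fixing $\eta$ in (13) and using (12), we obtain for each $x>0$ positive constants $C_x,\varepsilon_x$ such that, for admissible scales and large $n$,

$$
P(|M|>x)\le C_x\Lambda\quad\text{whenever }\Lambda\le\varepsilon_x. \tag{15}
$$

**Step 4. Sufficiency.** Assume Condition 1. By (6), $\Lambda=\Lambda_n(b_n)$ is bounded. By (5),

$$
mE[\min(|y|^\theta,T);|y|>u]\le\Lambda_n(ub_n),\qquad u\ge1. \tag{16}
$$

Let $S_n^\circ$ be $S_n$ with $d_n$ replaced by $e$. Its terms truncated at $|y|\le1$ have mean zero and total variance at most $\Lambda$. The expected number of terms with $|y|>1$ is at most $\Lambda$, and the expected number with $|y|>u$ is at most $\Lambda_n(ub_n)$. Hence $S_n^\circ$ is tight.

Take a subsequence along which $S_n^\circ\xrightarrow{d}L^\circ(1)$. By (F2), (16) and Fatou's lemma, Lemma 1 applies to $L^\circ$. We claim that $M\xrightarrow{d}X_{L^\circ}$.

Fix $\eta\le1/2$ smaller than the constant $c$ in (11). Apply Lemma 2 and (12) at the scale $ub_n$, and express the result in the units of $b_n$. Outside an event whose probability tends to zero as $n\to\infty$ and then $u\to\infty$,

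$$|N(t)|\le\eta(u^\theta+|t|)^\gamma+u\Lambda|t|,\qquad t\in\mathcal G.$$

The last term accounts for the change in $e$ between the two scales. By (11), for each $x$,

$$\lim_{R\to\infty}\limsup_nP\Big(\min_{|t|>R}(Y_n(t)-xt)<0\Big)=0 .$$

Let $K_n(x)=\min_{\mathcal G}(Y_n(t)-xt)$. Since $Y_n(0)=0$, the last display allows this minimum to be restricted to $|t|\le R$. By (F2) and (11), the restricted minima converge jointly in distribution for finitely many $x$. Letting $R\to\infty$ (Billingsley 1968, Theorem 4.2), we see that the finite-dimensional distributions of $K_n$ converge to those of the function $K$ of Lemma 1.

Now $M$ maximizes the concave function $K_n$. If $q<r$ and $K_n(q)>K_n(r)$, then $M<r$. Hence

$$\liminf_nP(M<r)\ge P(K(q)>K(r)\text{ for some rational }q<r)=P(X_{L^\circ}<r).$$

Likewise $\liminf_nP(M>r)\ge P(X_{L^\circ}>r)$, and the claim follows.

Every subsequence contains one of this kind, so $M$ is tight. This is the direct half of (a).

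Under Condition 2, the constants $S_n-S_n^\circ=(\lfloor m\rfloor/m)(e-d_n)/a_n$ are bounded. Along a further subsequence $(e-d_n)/a_n\to\ell$. Then $L$ has the law of $L^\circ(t)+\ell t$, and $\Delta_n\xrightarrow{d}X_{L^\circ}+\ell\overset d=X_L$. This proves (b).

**Step 5. Necessity of Condition 1.**

**Lemma 4.** *There is an $\varepsilon_0>0$ with the following property. If the scales are admissible and $\Lambda_n(b_n)$ equals a constant $\varepsilon\in(0,\varepsilon_0]$, then no choice of $d_n$ makes $\Delta_n$ tend to zero in probability, even along a subsequence.*

*Proof.* Given a subsequence, pass to a further one along which $\Lambda_n(ub_n)$ has a limit $\lambda(u)$ for each integer $u\ge1$. Let $q=\lim_{u\to\infty}\lambda(u)$.

Suppose $q=0$. Then Condition 1 holds, and we may assume $M\xrightarrow{d}X_{L^\circ}$ as in Step 4. By (16),

$$\varepsilon\le u^\theta mE\min(y^2,1)+\Lambda_n(ub_n).$$

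So $mE\min(y^2,1)$ stays away from zero. By (F1), $L^\circ$ is not deterministic, and by Lemma 1, $X_{L^\circ}$ is nondegenerate. This settles the case $q=0$.

Suppose $q>0$. Choose $u$ with $\lambda(u)\le2q$, and let $M,y,m,T,\Lambda$ now refer to the scale $ub_n$. In (13) with $x=1$ we have $(1+C\eta)h_n\le Qw$, for a constant $Q\ge1$ free of $\eta\le\eta_0$. Put $Q'=2^\gamma Q$. If $|y|>Q'$, then on each side of $0$ at least $c_1m\min(|y|^\theta,T)$ points satisfy $Qw(v)<|y|$, where $c_1>0$ is a constant. Therefore

$$P(|M|>1)\ge c_1E_n-2C\eta\Lambda,\qquad E_n=mE[\min(|y|^\theta,T);|y|>Q'].$$

For $R\ge1$, (5) gives $\Lambda_n(Rub_n)\le E_n+R^{\theta-2}Q'^2\Lambda$. Letting $n\to\infty$ and then $R\to\infty$ shows that $\liminf E_n\ge q$.

Fix $\eta\le\eta_0$ with $8C\eta\le c_1$. Take $\varepsilon_0\le\eta^{14}$, and so small that (15) gives $P(|M|\le1/2)\ge1/2$ for large $n$. Neither choice depends on $q$. We then also have $\liminf P(|M|>1)\ge c_1q/2>0$. So no centering makes $M$ tend to zero. The slope scales belonging to $b_n$ and $ub_n$ differ by a constant factor, and the lemma follows. □

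Now suppose that $\Delta_n$ is tight and Condition 1 fails. There are $\varepsilon\in(0,\varepsilon_0]$, a subsequence, and $u_n\to\infty$ such that $\Lambda_n(u_nb_n)>\varepsilon$. Choose $b_n'>u_nb_n$ with $\Lambda_n(b_n')=\varepsilon$. By (3), $b_n'/n\to0$, so these scales are admissible. But $a_n'/a_n\to\infty$, and hence $(\mu_n(s)-\mu(s)-d_n)/a_n'\to0$ in probability. This contradicts Lemma 4 and completes the proof of (a).

**Step 6. Parts (c) and (d).** If $\Delta_n$ converges, Condition 1 holds by (a). Then $M$ and $S_n^\circ$ are tight. So $(e-d_n)/a_n=\Delta_n-M$ is bounded, and $S_n$ is tight. Applying (b) along subsequences proves (c).

If the limit is $X^{(p)}$, then (c) and Lemma 1 force $S_n\xrightarrow{d}N(0,1)$. In view of (a) and (b), it remains to show that, given this convergence, Condition 1 is equivalent to (7).

The left side of (7) equals $E_n'=mE[\min(|y|^\theta,T);|y|>1]$. By (F1) and (F2), $mE[y^2;|y|\le1]$ is bounded and $mP(|y|>1)\to0$. The equivalence now follows from

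$$\Lambda_n(ub_n)\le u^{\theta-2}mE[y^2;|y|\le1]+E_n',\qquad E_n'\le u^\theta mP(|y|>1)+\Lambda_n(ub_n).\qquad\square$$

## 5. Proof of Theorem 2.2

We again shift the errors to have median zero. Put

$$U(z)=E[\xi^2;|\xi|\le z],\qquad H(z)=E[|\xi|^\theta;|\xi|>z],$$

so that $V(z)=z^{\theta-2}U(z)+H(z)$.

We use the classical criteria of Feller (1971, XVII.5). The law $F$ is attracted to the normal law if and only if $z^2P(|\xi|>z)=o(U(z))$. It is attracted to a stable law of index $\alpha<2$ if and only if $P(|\xi|>z)$ varies regularly with index $-\alpha$ and $P(\xi>z)/P(|\xi|>z)$ converges. In both cases $U$ varies regularly with index $2-\alpha$, and $B$ with index $1/\alpha$. For Potter's bounds and the characterization theorem for regular variation, see Bingham, Goldie and Teugels (1987, Sections 1.4 and 1.5).

**Step 1. (ii) implies (i).** Since the mean is finite, $B(m)=o(m)$ and $\alpha\ge1$. The function $m^\gamma/B(m)$ varies regularly with positive index, so the integers $m_n$ exist. The scales $b_n=m_n^\gamma/n^\beta\sim B(m_n)$ are admissible, and Condition 2 holds.

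Since $\alpha>\theta$, Potter's bounds give, for large $z$,

$$V(z)\le\sum_{i\ge0}(2^{i-1}z)^{\theta-2}U(2^iz)\le C_Fz^{\theta-2}U(z).$$

By (F1), $m_nU(b_n)/b_n^2$ is bounded. Hence

$$
\limsup_nn^{1-\theta}V(ub_n)\le C'u^{\theta-\alpha}, \tag{17}
$$

with $C'$ free of $u$. By (9), Condition 1 holds. Theorem 2.1(b) gives $\Delta_n\xrightarrow{d}X_L$, which is nondegenerate by Lemma 1. The convergence of types theorem identifies all other nondegenerate limits.

In Steps 2 to 6 we assume (i), with limit law $G$.

**Step 2. The normalization is regular.** Define $b_n$ from $a_n$ by (4). We show that these scales are admissible, that Condition 1 holds, and that

$$
b_n\to\infty,\qquad\liminf_n\Lambda_n(b_n)>0,\qquad b_{n+1}/b_n\to1. \tag{18}
$$

By (3), there are admissible scales along which $\Lambda_n\to0$. By (15), $\mu_n(s)$ minus suitable constants tends to zero in probability. Since $G$ is nondegenerate, $a_n\to0$.

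For fixed $b$, (9) gives $\Lambda_n(b)\to\infty$. So for large $n$ we can solve $\Lambda_n(b_n^*)=\varepsilon_0$, and then $b_n^*\to\infty$ and $b_n^*/n\to0$. Lemma 4 forces $\liminf b_n/b_n^*>0$. Thus $b_n\to\infty$ and the scales are admissible. Condition 1 follows from Theorem 2.1(a). If $\Lambda_n(b_n)$ tended to zero along a subsequence, (15) would make $G$ degenerate.

For the last assertion, use the slope scale $a_n$ and the centering $d_n$ in the problem of size $n+1$. Both $m_n$ and $b_n$ are multiplied by $1+1/n$. Condition 1 persists, by (9). The local sum gains at most one term, which is negligible, so it has the same subsequential limits as $S_n$. By Theorem 2.1(b) and (c),

$$(\mu_{n+1}(s)-\mu(s)-d_n)/a_n\xrightarrow{d}G.$$

Convergence of types gives $a_{n+1}/a_n\to1$, and so $b_{n+1}/b_n\to1$.

**Step 3. The tails of $G$ and of $F$.** Define

$$j^\pm(z)=z^\theta\int_0^\infty P(\pm\xi>zh(t))\,dt=z^\theta Eh^{-1}(\pm\xi/z),\qquad j=j^++j^-,$$

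where $h^{-1}(y)=0$ for $y\le h(0)$. We have $0<h(0)<1$, $h^{-1}(y)\le y^\theta$ for $y>0$, and $h^{-1}(y)\ge cy^\theta$ for $y\ge1$. Hence

$$
cH(z)\le j(z)\le H(h(0)z)\le CV(z). \tag{19}
$$

Differentiating $z^\theta h^{-1}(y/z)$ in $z$ and using $h(t)/h'(t)\le C(1+t)$ gives

$$
|j^\pm(rz)-j^\pm(z)|\le C|r-1|V(z),\qquad\tfrac12\le r\le2. \tag{20}
$$

Consider admissible scales with $\Lambda\le\eta^{14}$, where $\eta$ is small, and let $|x-1|\le3\eta$. By (11), for $|v|\le\delta T$ the thresholds in (13) lie between $(1-C'\eta)h(|v|)$ and $(1+C'\eta)h(|v|)$. For such constant multiples of $h$, the summands are monotone. Replacing the sums by integrals therefore costs at most $P(|y|>c)=o(1)$.

Since $bT^\gamma=n$, the range beyond $\delta T$ contributes to either a sum or an integral at most

$$Cn^{1-\theta}E[|\xi|^\theta;|\xi|>c\delta^\gamma n]=o(1).$$

Moreover $m\int_0^\infty P(\pm y>rh(t))\,dt=r^{-\theta}n^{1-\theta}j^\pm(rb)$. So (13), (9), (19) and (20) yield

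$$
P(\pm M>x)=n^{1-\theta}j^\pm(b)+O(\eta\Lambda)+o(1). \tag{21}
$$

Put $g^+(u)=G((u^{1-\theta},\infty))$, $g^-(u)=G((-\infty,-u^{1-\theta}))$ and $g=g^++g^-$. Fix $\eta$, take $u$ large, and apply (21) at the scale $b=ub_n$. Condition 1 permits this.

At this scale $M-\Delta_n/u^{1-\theta}$ is nonrandom. By (15) and tightness, for large $u$ and then large $n$, each of $|M|$ and $|\Delta_n|/u^{1-\theta}$ is at most $\eta$ with probability greater than $1/2$. So the difference is at most $2\eta$ in absolute value. The portmanteau theorem gives

$$P(\pm M>1+3\eta)-o(1)\le g^\pm(u)\le P(\pm M>1-3\eta)+o(1).$$

For fixed $u$, the quantity $n^{1-\theta}V(ub_n)\ge\Lambda_n(ub_n)$ stays away from zero, by (6) and (18). Since $\eta$ is arbitrary,

$$
\lim_{u\to\infty}\limsup_{n\to\infty}\frac{|n^{\theta-1}g^\pm(u)-j^\pm(ub_n)|}{V(ub_n)}=0. \tag{22}
$$

**Step 4. Every scaling limit of $j$ is a power.** Let $R=j/V$, which is bounded by (19).

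If $R(z)\to0$, then $H=o(V)$, and so $z^\theta P(|\xi|>z)\le H(z)=o(z^{\theta-2}U(z))$. Then $F$ is attracted to the normal law, and (ii) holds. Assume from now on that $\limsup R(z)>0$.

Let $z_i\to\infty$. By (19), (20) and the Arzelà–Ascoli theorem, along a subsequence

$$j^\pm(\lambda z_i)/V(z_i)\to\phi^\pm(\lambda)$$

locally uniformly in $\lambda>0$, with $\phi^\pm$ continuous. Put $\phi=\phi^++\phi^-$.

For each $u$, (18) provides indices $n_i=n_i(u)\to\infty$ with $ub_{n_i}/z_i\to1$. Use (22) with $\lambda u$ in place of $u$, together with $V(\lambda z)\le\max(1,\lambda^{\theta-2})V(z)$. For every $\lambda$ this gives

$$\lim_{u\to\infty}\limsup_{i\to\infty}\Big|\frac{n_i^{\theta-1}}{V(z_i)}\,g^\pm(\lambda u)-\phi^\pm(\lambda)\Big|=0 .$$

The factor multiplying $g^\pm$ does not depend on $\lambda$. So if $\phi(\lambda_0)>0$, then

$$g^\pm(\lambda u)/g(\lambda_0u)\to\phi^\pm(\lambda)/\phi(\lambda_0)\qquad(u\to\infty)$$

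for every $\lambda$. The limit of $g(\lambda u)/g(\lambda_0u)$ is positive for $\lambda$ near $\lambda_0$. By the characterization theorem, $g$ varies regularly with some index $-\kappa$. Also $g^\pm/g$ has a limit $\pi_\pm$, and $\phi^\pm(\lambda)=\phi(1)\pi_\pm\lambda^{-\kappa}$.

A nonzero $\phi$ exists because $\limsup R>0$. The constants $\kappa,\pi_\pm$ are determined by $G$, and the formula for $\phi^\pm$ is trivially true when $\phi\equiv0$. Thus, whenever $z_i\to\infty$ and $R(z_i)\to r$,

$$
j^\pm(\lambda z_i)/V(z_i)\to r\pi_\pm\lambda^{-\kappa}\quad\text{locally uniformly in }\lambda. \tag{23}
$$

**Step 5. $R$ stays away from zero.** Fubini's theorem gives

$$
z^{2-\theta}V(z)=(2-\theta)\int_0^zH(x)x^{1-\theta}dx. \tag{24}
$$

Divide (24) by its left side, use $H(x)\ge j(x/h(0))$, and apply Fatou's lemma along a sequence with $r>0$. This shows that $\int_0^1\lambda^{1-\theta-\kappa}d\lambda<\infty$. Hence $\kappa<2-\theta$.

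By (24), (19) and the monotonicity of $H$, we have $2^{2-\theta}V(2z)/V(z)\le1+CR(z)$. So by (23), $R(z_i)\to r$ implies

$$\liminf_iR(2z_i)\ge\frac{2^{2-\theta-\kappa}\,r}{1+Cr}.$$

The right side is increasing in $r$ and exceeds $r$ for small $r>0$. Choose $\delta\in(0,\limsup R)$ at which it exceeds $\delta$. Then, for all large $z$, $R(z)\ge\delta$ implies $R(2z)\ge\delta$.

It follows that every interval $[z,2z]$ with $z$ large contains a point where $R\ge\delta$. Since $V(2z)\ge2^{\theta-2}V(z)$, this rules out $r=0$ in (23). Hence $\liminf R>0$, and

$$
j^\pm(\lambda z)/j(z)\to\pi_\pm\lambda^{-\kappa}\qquad(z\to\infty). \tag{25}
$$

By (19), $j(z)\le Cz^{\theta-1}E|\xi|$, so $\kappa\ge1-\theta$. Thus $\alpha:=\theta+\kappa$ lies in $[1,2)$.

**Step 6. Inversion.** Put $\omega_z^\pm(y)=z^\theta P(\pm\xi>yz)/j(z)$. By (19),

$$\omega_z^\pm(y)\le Cy^{-\theta}j(yz)/j(z).$$

By Helly's theorem, every sequence $z\to\infty$ has a subsequence along which $\omega_z^\pm$ converges, at continuity points, to a nonincreasing function $\omega^\pm$ with $\omega^\pm(y)\le Cy^{-\alpha}$.

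For $y$ bounded away from zero and $z$ large, Potter's bounds dominate $\omega_z^\pm(y)$ by a multiple of $y^{-\theta-\kappa/2}$. Since $h^{-\theta-\kappa/2}$ is integrable, (25) and dominated convergence give

$$\int_0^\infty\omega^\pm(\lambda h(t))\,dt=\pi_\pm\lambda^{-\alpha},\qquad\lambda>0 .$$

Let $\chi(v)=e^{\alpha v}\omega^\pm(e^v)-\pi_\pm/A_\alpha$, a bounded function. The substitution $h(t)=h(0)e^r$ turns the last equation into

$$\int_0^\infty\chi(v+r)f(r)\,dr=0\quad\text{for all }v,\qquad\text{where } f(r)=\frac{h(t)^{1-\alpha}}{h'(t)}.$$

The function $f$ is positive and integrable. It is strictly decreasing, because $\alpha\ge1$ and $h'$ is strictly increasing. Comparing successive half periods shows that $\int_0^\infty f(r)\sin(xr)\,dr>0$ for $x>0$. So the Fourier transform of $f1_{[0,\infty)}$ has no real zero.

By Wiener's theorem (Rudin 1991, Chapter 9), the translates of such a function span a dense subspace of $L^1(\mathbb R)$. Hence $\chi=0$ almost everywhere. All subsequential limits therefore agree, and

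$$z^\theta P(\pm\xi>yz)/j(z)\to\pi_\pm y^{-\alpha}/A_\alpha,\qquad y>0.$$

So $P(|\xi|>z)$ varies regularly with index $-\alpha$, and the two tails are balanced. This proves (ii).

**Step 7. The tail formula.** Return to the normalization of Step 1, with $\alpha<2$. By (F2), $m_nP(\pm\xi>yb_n)\to c_\pm y^{-\alpha}$. Potter's bounds and dominated convergence give

$$n^{1-\theta}j^\pm(ub_n)\to c_\pm A_\alpha u^{\theta-\alpha}.$$

By (17) and (22), $g^\pm(u)=(c_\pm A_\alpha+o(1))u^{\theta-\alpha}$. Setting $x=u^{1-\theta}$ gives (8), since $(\alpha-\theta)/(1-\theta)=(\alpha\gamma-1)/\beta$. □

## 6. Remarks

The sufficiency of finite variance in Corollary 1 is due to Brunk (1970), Wright (1981) and Leurgans (1979, 1982). Assumption (2) is Wright's. The closest general theorem is that of Anevski and Hössjer (2006). It allows non-Brownian limits and nonpolynomial rates, uses the topology of locally uniform convergence, and is applied there to continuous limit processes. Theorem 2.1(b) is a direct theorem in the same tradition. The principal contributions of the present paper are the converses in Theorem 2.1(a), (c) and (d) and in Theorem 2.2.

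Han and Kato (2022) bound the speed of convergence in (1) for subexponential errors. Mallick, Sarkar and Kuchibhotla (2023) keep the variance bounded and obtain a large family of limits by varying the regression function. In their Remark 2.5 they ask for all possible limit laws of the estimator. Theorem 2.2 answers this for a fixed regression function satisfying (2), an equally spaced design, and independent, identically distributed errors with finite mean. Convex hulls of stable processes with parabolic drift arose earlier in the study of Burgers turbulence; see Bertoin (1999).

Several devices in the proofs are borrowed. The localization in Step 4 of Section 4 follows Prakasa Rao (1969) and Leurgans. The switching relation (10) is Groeneboom's (1985). Passing from concave functions to their maximizers is the method of Hjort and Pollard (1993). The truncation in Lemma 2 is that of the Marcinkiewicz–Zygmund law, and Lemma 3 adapts the single large jump principle for heavy-tailed sums.

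No converse is claimed for an arbitrary process $Z_n$, for dependent errors, or for random designs. We also do not know whether the law of $X_L$ determines a general Lévy process $L$. Lemma 1 shows that it does when the law is that of $X^{(p)}$. This is why part (d) of Theorem 2.1 asserts convergence of $S_n$, while part (c) is stated along subsequences.

## REFERENCES

Anevski, D. and Hössjer, O. (2006), "A general asymptotic scheme for inference under order restrictions," Ann. Statist. 34: 1874–1930.

Bertoin, J. (1999), "Structure of shocks in Burgers turbulence with stable noise initial data," Comm. Math. Phys. 203: 729–741.

Billingsley, P. (1968), Convergence of Probability Measures, Wiley.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987), Regular Variation, Cambridge.

Brunk, H. D. (1970), "Estimation of isotonic regression," in Nonparametric Techniques in Statistical Inference (M. L. Puri, ed.), Cambridge: 177–195.

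Feller, W. (1971), An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley.

Groeneboom, P. (1985), "Estimating a monotone density," in Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II, Wadsworth: 539–555.

Han, Q. and Kato, K. (2022), "Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression," Ann. Appl. Probab. 32: 1459–1498.

Hjort, N. L. and Pollard, D. (1993), "Asymptotics for minimisers of convex processes," Statistical Research Report, University of Oslo.

Kallenberg, O. (2002), Foundations of Modern Probability, 2nd ed., Springer.

Leurgans, S. (1979), "Asymptotic distributions of slope of greatest convex minorant estimators," MRC Technical Summary Report 1946, University of Wisconsin–Madison.

Leurgans, S. (1982), "Asymptotic distributions of slope-of-greatest-convex-minorant estimators," Ann. Statist. 10: 287–296.

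Mallick, S., Sarkar, S., and Kuchibhotla, A. K. (2023), "Generalized asymptotic limit theory and inference for isotonic regression," arXiv:2310.20058.

Prakasa Rao, B. L. S. (1969), "Estimation of a unimodal density," Sankhyā A 31: 23–36.

Rudin, W. (1991), Functional Analysis, 2nd ed., McGraw-Hill.

Sato, K. (1999), Lévy Processes and Infinitely Divisible Distributions, Cambridge.

Westling, T. and Carone, M. (2020), "A unified study of nonparametric inference for monotone functions," Ann. Statist. 48: 1001–1024.

Wright, F. T. (1981), "The asymptotic behavior of monotone regression estimates," Ann. Statist. 9: 443–448.
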